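\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HS}{\mathsf{H}}
\newcommand{\KS}{\mathsf{K}}
\newcommand{\ZS}{\mathsf{Z}}
\newcommand{\CS}{\mathsf{C}}
\newcommand{\DS}{\mathsf{D}}
\newcommand{\kS}{\mathsf{k}}
\newcommand{\xS}{\mathsf{x}}
\newcommand{\yS}{\mathsf{y}}
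\newcommand{\zS}{\mathsf{z}}
\newcommand{\eS}{\mathsf{e}}
\newcommand{\uS}{\mathsf{u}}
\newcommand{\zb}{\bar{\mathsf{z}}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Pas}{\text{\normalfont$\PP$-a.s.}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Argmin}{Argmin}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{The Stochastic Proximal Gradient Method under Ergodic Sampling:\\
Convergence of the Iterates and Sharp Step Size Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the proximal gradient method when both the proximity operator and
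the gradient are sampled along an arbitrary stationary ergodic sequence. The
noise at a single solution is assumed to be integrable and centered. In
Euclidean spaces, the iterates converge almost surely and in the mean under a
summability condition on the step sizes. This condition can be met for every
such noise, and the Robbins--Monro conditions imply it for independent samples
with finite variance. No mixing rate is needed, and the nonsmooth functions
may have different domains and arbitrary growth. On the class of problems
whose noise has partial sums of order $n^\alpha$ in $L^2$, where $0<\alpha<1$,
the step sizes $n^{-a}$, $0<a\leq1$, guarantee convergence if and only if
$a>(1+\alpha)/2$. In Hilbert spaces we prove weak convergence, under a mild
domain condition, for a class of sampling rules that includes independent
samples and finite irreducible Markov chains.
\end{abstract}

\section{Introduction}
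\label{sec:1}

Throughout, $(\Omega,\mathcal F,\PP)$ is a complete probability space and
$\HS$ is a separable real Hilbert space, called Euclidean when its dimension
is finite. Our subject is the following composite model, in which each of the
two terms is an average of simpler convex functions.

\begin{problem}
\label{prob:1}
Let $\beta>0$ and let $(\KS,\mathcal K,\mu)$ be a complete probability space.
Attach to each $\kS\in\KS$ a function $f_\kS\in\Gamma_0(\HS)$ and a convex
function $g_\kS\colon\HS\to\RR$ with a $\beta$-Lipschitzian gradient, in such
a way that $(\kS,\xS)\mapsto f_\kS(\xS)$ and $(\kS,\xS)\mapsto g_\kS(\xS)$ are
measurable. Suppose that
\begin{equation}
\label{e:fg}
(\forall\xS\in\HS)\quad f(\xS)=\int_\KS f_\kS(\xS)\,\mu(d\kS)
\quad\text{and}\quad g(\xS)=\int_\KS g_\kS(\xS)\,\mu(d\kS)
\end{equation}
define a function $f\in\Gamma_0(\HS)$ and a function $g\colon\HS\to\RR$ with a
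$\beta$-Lipschitzian gradient. The goal is to find a point in the set
$\ZS=\Argmin(f+g)$, which is assumed to be nonempty.
\end{problem}

The forward-backward algorithm solves Problem~\ref{prob:1} by means of
$\prox_{\gamma f}$ and $\nabla g$. Its stochastic counterpart uses one pair
$(f_\kS,g_\kS)$ per iteration. The indices often come from a time series or
from a random walk on a network, so we do not ask that they be independent.

\begin{algorithm}
\label{algo:1}
Given Problem~\ref{prob:1}, let $(k_n)_{n\in\ZZ}$ be a stationary ergodic
sequence of $\KS$-valued random variables with marginal law $\mu$, let
$x_0\in L^1(\Omega,\mathcal F,\PP;\HS)$ be independent of it, and let
$(\gamma_n)_{n\in\NN}$ be strictly positive numbers. Iterate
\begin{equation}
\label{e:algo}
(\forall n\in\NN)\quad
x_{n+1}=\prox_{\gamma_nf_{k_n}}\bigl(x_n-\gamma_n\nabla g_{k_n}(x_n)\bigr).
\end{equation}
\end{algorithm}

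Our starting point is a theorem of Madariaga \cite[Theorem~3.5]{Mada26} on
independent samples in a Euclidean space. It gives almost sure convergence
when $\sum_n\gamma_n=+\infty$ and $\sum_n\gamma_n^2<+\infty$, under two
hypotheses. First, at some solution $\zb$, there are subgradients
$s_\kS\in\partial f_\kS(\zb)$ such that the \emph{noise}
$\xi=s_{k_0}+\nabla g_{k_0}(\zb)$ is centered and has finite variance. Second,
the operators $\partial f_\kS$ have a common domain, on which a locally
uniform second moment bound holds. If that bound is quadratic, the iterates
also converge in $L^1$. Earlier Euclidean results rest on bounded subgradients
\cite{Bert11}, on moment bounds for all subgradient selections \cite{Asi19},
or on linear regularity of the domains and higher moments \cite{BiHa16}. In
Hilbert spaces and without the gradient step, Bianchi \cite{Bian16} proved
weak convergence of averaged iterates. Pischke \cite{Pisc26} recently obtained
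weak convergence of the iterates themselves, even in Hadamard spaces, for
real-valued functions satisfying a Lipschitz-type condition, and he points to
\eqref{e:algo} in Hilbert spaces as a possible next step. All these results
concern independent samples.

Dependent samples have mostly been considered for explicit recursions. One
approach solves a Poisson equation at every point of the space and asks that
its solution be regular \cite{Benv90}. Another combines mixing times with
bounded subgradients \cite{Duch12,Sun18}. The work closest to ours is that of
Laruelle and Pag\`es \cite{Laru12}, who impose an averaging rate on the noise
at the target point and sum by parts. For noise with partial sums of order
$n^\alpha$, this leads to a condition of the type
$\sum_nn^\alpha\gamma_n^2<+\infty$, hence to the same sufficient exponent as
below. Their argument concerns a single target and increments of order
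$\gamma_n$. In \eqref{e:algo}, solutions need not be unique and the increments
admit no such bound, since $f_\kS$ may be an indicator function. For explicit
recursions with heavy-tailed noise, see \cite{Nguy26}.

We attach to the noise a modulus $\Lambda$, defined in \eqref{e:Lambda}, and
replace square summability of the step sizes by the condition
$\sum_n\Lambda(\gamma_n)<+\infty$. The results are as follows.
\begin{itemize}[itemsep=0pt]
\item
In Euclidean spaces, the iterates converge almost surely and in $L^1$
(Theorem~\ref{t:1}). Independence, finite variance, and the entire second
hypothesis of \cite{Mada26} are removed. Since $\Lambda(\gamma)=o(\gamma)$,
admissible step sizes exist for every ergodic sequence and every centered
integrable noise. Under the first hypothesis of \cite{Mada26} alone, with
independent samples, we obtain convergence in $L^2$.
\item
If the partial sums of the noise are $O(n^\alpha)$ in $L^2$, then
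$\Lambda(\gamma)=O(\gamma^{2/(1+\alpha)})$. For power step sizes the resulting
threshold is exact, endpoint included (Theorem~\ref{t:2}). In particular, if
these sums grow no faster than those of independent noise, the critical
exponent is $3/4$, whereas it is $1/2$ under independence.
\item
In Hilbert spaces, the iterates converge weakly under two further conditions,
one on the sampling and one on the domains. Both hold in the setting of
\cite{Mada26}, and neither restricts the growth of the subgradients.
\end{itemize}

Section~\ref{sec:2} fixes the notation and recalls three probabilistic facts.
Section~\ref{sec:3} contains the convergence theorem, Section~\ref{sec:4} the
counterexamples, and Section~\ref{sec:5} an application to feasibility
problems on networks.

\section{Notation}
\label{sec:2}

We follow \cite{Livre1} for convex analysis. Thus $\Gamma_0(\HS)$ is the set
of proper lower semicontinuous convex functions on $\HS$, and $\partial h$ and
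$\prox_h$ are the subdifferential and the proximity operator of
$h\in\Gamma_0(\HS)$. The symbols $\iota_\CS$, $\mathsf d_\CS$, $\proj_\CS$,
and $\mathsf N_\CS$ stand for the indicator function, the distance function,
the projector, and the normal cone of a set $\CS$. Since $\mathcal K$ is
complete, the proximity operators, gradients, infimal convolutions, and
distance functions formed below from $f_\kS$ and $g_\kS$ are measurable in
$\kS$ \cite[Chapter~III]{Cast77}. They are continuous in $\xS$, hence jointly
measurable.

The norm of $L^p(\Omega,\mathcal F,\PP;\HS)$ is $\norm{\cdot}_p$. We set
\[
\GG_n=\sigma\bigl((k_j)_{j\leq n}\bigr),\qquad
\XX_n=\sigma\bigl(x_0,(k_j)_{j<n}\bigr),\qquad
\LL^p=L^p(\Omega,\GG_0,\PP;\HS),
\]
so that $x_n$ is $\XX_n$-measurable. An element $\theta$ of $\LL^1$ is a
function of $(k_0,k_{-1},\ldots)$, and $U^n\theta$ denotes the same function
of $(k_n,k_{n-1},\ldots)$. The transition operator is
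$Q\colon\theta\mapsto\EE(U\theta\mid\GG_0)$. It is linear, it preserves means,
and it is nonexpansive on $\LL^1$ and $\LL^2$. By stationarity,
\begin{equation}
\label{e:Q}
(\forall n\in\NN)\quad Q^n\theta=\EE(U^n\theta\mid\GG_0)
\quad\text{and}\quad U^nQ\theta=\EE(U^{n+1}\theta\mid\XX_{n+1}).
\end{equation}

We shall use the following classical facts.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item
\label{P1}
For every $n\in\NN$, let $y_n$ and $m_n$ be $\HS$-valued random variables such
that $y_n$ is $\XX_n$-measurable, $m_n$ is square integrable and
$\XX_{n+1}$-measurable, and $\EE(m_n\mid\XX_n)=0$. Set
$M_N=\sum_{n<N}\scal{y_n}{m_n}$ and
$A_N=\sum_{n<N}\norm{y_n}^2\EE(\norm{m_n}^2\mid\XX_n)$. Then $(M_N)$ converges
$\Pas$ on $[\sup_NA_N<+\infty]$ \cite[Chapter~VII]{Neve75}, and Lenglart's
inequality \cite{Leng77} gives
$\EE\max_{n\leq N}|M_n|^q\leq3\,\EE A_N^{q/2}$ for $0<q\leq1$. Moreover,
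$\sum_nm_n$ converges $\Pas$ if $\sum_n\norm{m_n}_2^2<+\infty$.
\item
\label{P2}
Let $\ell\geq1$ and, for every $n\in\NN$, let $a_n\geq0$ be
$\XX_{n+\ell}$-measurable. Almost surely,
$\sum_n\EE(a_n\mid\XX_n)<+\infty$ implies $\sum_na_n<+\infty$, and the
converse holds if the $a_n$ are bounded by a constant. This is L\'evy's form
of the Borel--Cantelli lemma \cite[Chapter~VII]{Neve75}, applied to each
residue class modulo $\ell$.
\item
\label{P3}
If $(u_n)$ is an integrable stationary ergodic real sequence and $(\gamma_n)$
is nonincreasing with $\sum_n\gamma_n=+\infty$, then
$\sum_{n\leq N}\gamma_nu_n/\sum_{n\leq N}\gamma_n\to\EE u_0$ $\Pas$ This
follows from Birkhoff's theorem by Abel summation.
\end{enumerate}

\section{Convergence analysis}
\label{sec:3}

In Euclidean spaces we need one assumption on the problem and one on the step
sizes.

\begin{assumption}
\label{as:1}
There are a point $\zb\in\ZS$ and a measurable selection
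$\kS\mapsto s_\kS\in\partial f_\kS(\zb)$ such that
$\xi=s_{k_0}+\nabla g_{k_0}(\zb)$ satisfies $\EE\norm{\xi}<+\infty$ and
$\EE\xi=0$.
\end{assumption}

We write $\xi_n=U^n\xi=s_{k_n}+\nabla g_{k_n}(\zb)$ and define
\begin{equation}
\label{e:Lambda}
(\forall\gamma>0)\quad\Lambda(\gamma)=\inf_{\theta\in\LL^2}
\Bigl(\gamma^2\norm{\theta}_2^2+\gamma\norm{\xi-\theta+Q\theta}_1\Bigr).
\end{equation}
This is the cost of solving approximately the single Poisson equation
$\xi=\theta-Q\theta$, on which Gordin's martingale method \cite{Gord69} is
based. The function $\Lambda$ is nondecreasing, and it satisfies
$\Lambda(2\gamma)\leq4\Lambda(\gamma)$ and
$\Lambda(\gamma)\leq\gamma\norm{\xi}_1$.

\begin{assumption}
\label{as:2}
We have $\gamma_n\to0$, $\sum_n\gamma_n=+\infty$, and
$\sum_n\Lambda(\gamma_n)<+\infty$. In addition, $(\gamma_n)_{n\in\NN}$ is
nonincreasing or the random variables $(k_n)_{n\in\ZZ}$ are independent.
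\end{assumption}

The next assumption serves only to obtain weak convergence in infinite
dimension.

\begin{assumption}
\label{as:3}
The following hold:
\begin{enumerate}[label=\textup{(\alph*)}]
\item
\label{as:3a}
There exist an integer $\ell\geq1$ and $\kappa\geq1$ such that, for every
$\mathsf A\in\mathcal K$,
\[
\kappa^{-1}\mu(\mathsf A)\leq\sum_{j=1}^{\ell}\PP(k_j\in\mathsf A\mid\GG_0)
\leq\kappa\mu(\mathsf A)\quad\Pas
\]
\item
\label{as:3b}
Every point that lies in $\overline{\dom}\,f_\kS$ for $\mu$-almost every $\kS$
lies in the closed affine hull of $\dom f$.
\end{enumerate}
\end{assumption}

Condition~\ref{as:3a} holds for independent samples with $\ell=1$, and for
irreducible Markov chains on a finite set with $\ell=\card\KS$.
Condition~\ref{as:3b} holds if $\dom\partial f_\kS=\dom\partial f$ for every
$\kS$, as in \cite{Mada26}. It also holds if $\dom f$ has an interior point,
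or if the $f_\kS$ are indicator functions.

Three lemmas precede the theorem. The first estimates $\Lambda$. Projective
conditions such as \eqref{e:alpha} and the averaged approximate solution used
in the proof come from central limit theory \cite{Maxw00,Wu04}.

\begin{lemma}
\label{l:1}
Under Assumption~\ref{as:1}, the following hold:
\begin{enumerate}
\item
\label{l:1i}
$\Lambda(\gamma)/\gamma\to0$ as $\gamma\downarrow0$, and some nonincreasing
sequence $(\gamma_n)_{n\in\NN}$ satisfies Assumption~\ref{as:2}.
\item
\label{l:1ii}
Suppose that $\xi\in\LL^2$ and that, for some $\alpha\in[0,1[$,
\begin{equation}
\label{e:alpha}
\norm{\EE(\xi_0+\cdots+\xi_{n-1}\mid\GG_0)}_2=O(n^\alpha).
\end{equation}
Then $\Lambda(\gamma)=O(\gamma^{2/(1+\alpha)})$ as $\gamma\downarrow0$.
\item
\label{l:1iii}
For independent samples,
$\Lambda(\gamma)\leq2\,\EE\min\{\gamma\norm{\xi},\gamma^2\norm{\xi}^2\}$.
\end{enumerate}
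\end{lemma}
\begin{proof}
Let $\eta\in\LL^2$, let $T\geq1$ be an integer, and set
$V_n=\sum_{j=0}^{n-1}Q^j$ and $\theta=T^{-1}\sum_{n=1}^TV_n\eta$. Then
$\theta-Q\theta=\eta-T^{-1}QV_T\eta$, and therefore
\begin{equation}
\label{e:l1}
\Lambda(\gamma)\leq\gamma^2\max_{1\leq n\leq T}\norm{V_n\eta}_2^2
+\frac{\gamma}{T}\norm{V_T\eta}_2+\gamma\norm{\xi-\eta}_1.
\end{equation}

\ref{l:1i}: If $\EE\eta=0$, then \eqref{e:Q} and the mean ergodic theorem give
$\norm{V_T\eta}_2/T\to0$. Dividing \eqref{e:l1} by $\gamma$, and letting
$\gamma\downarrow0$ and then $T\to+\infty$, we get
$\varlimsup_{\gamma\downarrow0}\Lambda(\gamma)/\gamma\leq\norm{\xi-\eta}_1$.
Since $\xi$ is centered, the right-hand side can be made arbitrarily small.
Now take integers $1\leq N_0<N_1<\cdots$ such that
$N_j\Lambda(1/N_j)\leq2^{-j}$. The sequence in which, for $j=0,1,\ldots$, the
value $1/N_j$ is repeated $N_j$ times satisfies Assumption~\ref{as:2}.

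\ref{l:1ii}: With $\eta=\xi$, \eqref{e:l1} gives
$\Lambda(\gamma)=O(\gamma^2T^{2\alpha}+\gamma T^{\alpha-1})$. Take
$T=\lceil\gamma^{-1/(1+\alpha)}\rceil$.

\ref{l:1iii}: Set $\eta=\xi1_{[\gamma\norm{\xi}\leq1]}$ and use
$\theta=\eta-\EE\eta$ in \eqref{e:Lambda}. We have $Q\theta=0$,
$\norm{\theta}_2\leq\norm{\eta}_2$, and
$\norm{\xi-\theta}_1\leq2\norm{\xi-\eta}_1$.
\end{proof}

The second lemma joins the approximate solutions associated with different
step sizes.

\begin{lemma}
\label{l:2}
Under Assumptions~\ref{as:1} and \ref{as:2}, there is a sequence
$(\theta_n)_{n\in\NN}$ in $\LL^2$ such that, for $p=1$,
\begin{equation}
\label{e:l2}
\sum_{n\in\NN}\norm{\theta_n}_2^2<+\infty\quad\text{and}\quad
\sum_{n\in\NN}\norm{\gamma_n\xi-\theta_n+Q\theta_{n+1}}_p<+\infty.
\end{equation}
If $\sum_n\gamma_n^2<+\infty$ and $\xi=\theta-Q\theta$ for some
$\theta\in\LL^2$, the same is true for $p=2$.
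\end{lemma}
\begin{proof}
Suppose first that the samples are independent. Given $\theta\in\LL^2$, the
variable $\eta=\EE(\theta-Q\theta\mid\sigma(k_0))$ is a centered function of
$k_0$. Hence $Q\eta=0$, $\norm{\eta}_2\leq2\norm{\theta}_2$, and
$\norm{\xi-\eta}_1\leq\norm{\xi-\theta+Q\theta}_1$. We can thus choose
$\eta_n\in\LL^2$ such that $Q\eta_n=0$ and
$\gamma_n^2\norm{\eta_n}_2^2+\gamma_n\norm{\xi-\eta_n}_1
\leq4\Lambda(\gamma_n)+2^{-n}$, and set $\theta_n=\gamma_n\eta_n$. For the
last claim, take $\theta_n=\gamma_n\xi$.

Suppose now that $(\gamma_n)$ is nonincreasing. For $j\in\NN$, set
$\delta_j=2^{-j}\gamma_0$ and
$I_j=\{n\in\NN\mid\delta_{j+1}<\gamma_n\leq\delta_j\}$. These sets are
disjoint finite intervals, possibly empty, and they cover $\NN$. Choose
$\eta_j\in\LL^2$ such that
\[
\delta_j^2\norm{\eta_j}_2^2+\delta_j\norm{\xi-\eta_j+Q\eta_j}_1
\leq\Lambda(\delta_j)+\frac{2^{-j}}{1+\card I_j},
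\]
and set $\theta_n=\gamma_n\eta_j$ for $n\in I_j$. Since
$\Lambda(\delta_j)\leq4\Lambda(\gamma_n)$ for $n\in I_j$, the series
$\sum_n(\norm{\theta_n}_2^2+\norm{\gamma_n\xi-\theta_n+Q\theta_n}_1)$
converges. The total variation of $n\mapsto\gamma_n1_{I_j}(n)$ is at most
$2\delta_j$, whence
\[
\sum_{n\in\NN}\norm{Q\theta_{n+1}-Q\theta_n}_1
\leq2\sum_{j\in\NN}\delta_j\norm{\eta_j}_2
\leq2\sum_{j\in\NN}\bigl(\delta_j\norm{\xi}_1+2^{-j}\bigr)^{1/2}<+\infty.
\]
This proves \eqref{e:l2} for $p=1$. For the last claim, take
$\theta_n=\gamma_n\theta$, so that
$\gamma_n\xi-\theta_n+Q\theta_{n+1}=(\gamma_{n+1}-\gamma_n)Q\theta$.
\end{proof}

The third lemma separates the noise from the rest of the iteration. For
$\kS\in\KS$ and $\xS\in\HS$, set
\begin{align*}
h_\kS(\xS)&=(f_\kS+g_\kS)(\xS)-(f_\kS+g_\kS)(\zb)
-\scal{\xS-\zb}{s_\kS+\nabla g_\kS(\zb)},\\
w_\kS(\xS)&=\inf_{\yS\in\HS}\bigl(h_\kS(\yS)+\norm{\xS-\yS}\bigr),
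\qquad w(\xS)=\int_\KS w_\kS(\xS)\,\mu(d\kS).
\end{align*}
We also write $\Delta_n=x_{n+1}-x_n$.

\begin{lemma}
\label{l:3}
Under Assumption~\ref{as:1}, the following hold:
\begin{enumerate}
\item
\label{l:3i}
$h_\kS\geq0$ and $\int_\KS h_\kS(\xS)\,\mu(d\kS)=(f+g)(\xS)-(f+g)(\zb)$.
\item
\label{l:3ii}
$w_\kS$ and $w$ are convex and $1$-Lipschitzian,
$0\leq w_\kS\leq\min\{h_\kS,\norm{\cdot-\zb}\}$, and $\ZS=w^{-1}(\{0\})$.
\item
\label{l:3iii}
If $\beta\gamma_n\leq1/2$, then, for every $\yS\in\HS$,
\begin{equation}
\label{e:step}
\begin{split}
&\norm{x_{n+1}-\yS}^2+\tfrac12\norm{\Delta_n}^2+2\gamma_nh_{k_n}(x_{n+1})\\
&\qquad\leq\norm{x_n-\yS}^2+2\gamma_nh_{k_n}(\yS)
-2\gamma_n\scal{x_{n+1}-\yS}{\xi_n}.
\end{split}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:3i}: Use the subgradient inequality, \eqref{e:fg}, and $\EE\xi=0$.

\ref{l:3ii}: The function $w_\kS$ is the infimal convolution of the norm with
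a nonnegative convex function that vanishes at $\zb$. This gives all the
claims but the last one. By lower semicontinuity of $h_\kS$, we have
$w_\kS(\xS)=0$ if and only if $h_\kS(\xS)=0$. Hence $w(\xS)=0$ if and only if
$h_\kS(\xS)=0$ for $\mu$-almost every $\kS$. By \ref{l:3i}, this means that
$\xS\in\ZS$.

\ref{l:3iii}: As in \cite{Mada26}, the inclusion
$-\Delta_n-\gamma_n\nabla g_{k_n}(x_n)\in\gamma_n\partial f_{k_n}(x_{n+1})$,
the convexity of $g_{k_n}$, and the descent lemma yield
\[
\scal{x_{n+1}-\yS}{\Delta_n}\leq
\gamma_n\bigl((f_{k_n}+g_{k_n})(\yS)-(f_{k_n}+g_{k_n})(x_{n+1})\bigr)
+\frac{\beta\gamma_n}{2}\norm{\Delta_n}^2.
\]
Twice the left-hand side is
$\norm{x_{n+1}-\yS}^2-\norm{x_n-\yS}^2+\norm{\Delta_n}^2$, and the difference
of function values is
$h_{k_n}(\yS)-h_{k_n}(x_{n+1})-\scal{x_{n+1}-\yS}{\xi_n}$.
\end{proof}

Here is our main result. In its proof, the term $\norm{\Delta_n}^2$ of
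\eqref{e:step} absorbs the correlation between the iterates and the noise,
which is why no a priori bound on the increments is needed.

\begin{theorem}
\label{t:1}
Let $(x_n)_{n\in\NN}$ be produced by Algorithm~\ref{algo:1} under
Assumptions~\ref{as:1} and \ref{as:2}. Then:
\begin{enumerate}
\item
\label{t:1i}
$\EE\sup_n\norm{x_n}<+\infty$. Almost surely,
$\sum_n\norm{x_{n+1}-x_n}^2<+\infty$ and $(\norm{x_n-\zS})_{n\in\NN}$
converges for every $\zS\in\ZS$.
\item
\label{t:1ii}
If Assumption~\ref{as:3} holds, then $(x_n)_{n\in\NN}$ converges weakly $\Pas$
to an integrable $\ZS$-valued random variable.
\item
\label{t:1iii}
If $\HS$ is Euclidean, then $(x_n)_{n\in\NN}$ converges $\Pas$ and in $L^1$ to
a $\ZS$-valued random variable, and $\nabla g(x_n)\to\nabla g(\zb)$ $\Pas$
\item
\label{t:1iv}
Suppose that $x_0\in L^2$, that $\sum_n\gamma_n^2<+\infty$, and that
$\xi=\theta-Q\theta$ for some $\theta\in\LL^2$. Then
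$\EE\sup_n\norm{x_n}^2<+\infty$, and the convergence in \ref{t:1iii} holds in
$L^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
After a translation, $\zb=0$. Set $p=2$ under the hypotheses of \ref{t:1iv}
and $p=1$ otherwise. Fix $n_0$ such that $\beta\gamma_n\leq1/2$ for
$n\geq n_0$, and set $Y=\sup_n\norm{x_n}$.

\ref{t:1i}: Since $0=\prox_{\gamma_nf_{k_n}}(\gamma_ns_{k_n})$ and proximity
operators are nonexpansive,
$\norm{x_{n+1}}\leq(1+\beta\gamma_n)\norm{x_n}+\gamma_n\norm{\xi_n}$. Thus
every $x_n$ is in $L^p$. Take $(\theta_n)$ from Lemma~\ref{l:2} and set
\[
t_n=U^n\theta_n,\quad c_n=\EE(t_n\mid\XX_n),\quad m_n=t_n-c_n,\quad
r_n=\gamma_n\xi_n-t_n+c_{n+1}.
\]
By \eqref{e:Q}, $r_n=U^n(\gamma_n\xi-\theta_n+Q\theta_{n+1})$. Moreover,
$\norm{c_n}_2^2+\norm{m_n}_2^2=\norm{t_n}_2^2=\norm{\theta_n}_2^2$. Hence
\eqref{e:l2} shows that
\[
R=\norm{x_{n_0}}+\sum_{n\in\NN}\norm{r_n}
+\Bigl(\sum_{n\in\NN}\bigl(\norm{t_n}^2+\norm{c_n}^2
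+\EE(\norm{m_n}^2\mid\XX_n)\bigr)\Bigr)^{1/2}
\]
satisfies $\EE R^p<+\infty$. We have the identities
\begin{align}
\gamma_n\xi_n&=m_n+c_n-c_{n+1}+r_n,\label{e:id1}\\
\gamma_n\scal{x_{n+1}}{\xi_n}
&=\scal{\Delta_n}{t_n}+\scal{x_n}{m_n}+\scal{x_{n+1}}{r_n}\nonumber\\
&\quad+\scal{x_n}{c_n}-\scal{x_{n+1}}{c_{n+1}}.\label{e:id2}
\end{align}
For $N\geq n_0$, set
\[
M_N=\sum_{n=n_0}^{N-1}\scal{x_n}{m_n},\qquad
M_N^*=\max_{n_0\leq n\leq N}|M_n|,\qquad
Y_N=\max_{n_0\leq n\leq N}\norm{x_n}.
\]
We sum \eqref{e:step} with $\yS=0$, insert \eqref{e:id2}, and use
$2|\scal{\Delta_n}{t_n}|\leq\norm{\Delta_n}^2/4+4\norm{t_n}^2$. This gives
\begin{equation}
\label{e:energy}
\norm{x_N}^2+\sum_{n=n_0}^{N-1}
\Bigl(\tfrac14\norm{\Delta_n}^2+2\gamma_nh_{k_n}(x_{n+1})\Bigr)
\leq5R^2+6RY_N+2M_N^*.
\end{equation}
The right-hand side is nondecreasing in $N$, so it also bounds $Y_N^2$. Since
$6RY_N\leq18R^2+Y_N^2/2$, we get $Y_N^2\leq46R^2+4M_N^*$. We raise this to the
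power $p/2$ and apply \ref{P1} with $q=p/2$ and $A_N\leq R^2Y_N^2$, followed
by the Cauchy--Schwarz inequality:
\[
\EE Y_N^p\leq46\,\EE R^p+12\,\EE(RY_N)^{p/2}
\leq46\,\EE R^p+12\,(\EE R^p)^{1/2}(\EE Y_N^p)^{1/2}.
\]
As $\EE Y_N^p$ is finite, it is bounded independently of $N$. Therefore
\begin{equation}
\label{e:sup}
\EE Y^p<+\infty.
\end{equation}
In particular, $\sup_NA_N<+\infty$ $\Pas$, and $(M_N)$ converges $\Pas$ by
\ref{P1}. Going back to \eqref{e:energy}, we obtain
\begin{equation}
\label{e:sums}
\sum_{n\in\NN}\norm{\Delta_n}^2<+\infty\quad\text{and}\quad
\sum_{n\in\NN}\gamma_nh_{k_n}(x_{n+1})<+\infty\quad\Pas
\end{equation}
Almost surely, $c_n\to0$, the series $\sum_nm_n$ and
$\sum_n\scal{x_n}{m_n}$ converge, and the series $\sum_nr_n$,
$\sum_n\scal{\Delta_n}{t_n}$, and $\sum_n\scal{x_{n+1}}{r_n}$ converge
absolutely. By \eqref{e:id1} and \eqref{e:id2}, almost surely,
\begin{equation}
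\label{e:series}
(\forall\yS\in\HS)\quad
\sum_{n\in\NN}\gamma_n\scal{x_{n+1}-\yS}{\xi_n}\;\text{ converges}.
\end{equation}
Let $\zS\in\ZS$. By Lemma~\ref{l:3}\ref{l:3i}, almost surely
$h_{k_n}(\zS)=0$ for every $n$. By \eqref{e:step}, the quantity
$\norm{x_n-\zS}^2+2\sum_{j<n}\gamma_j\scal{x_{j+1}-\zS}{\xi_j}$ is then
nonincreasing for $n\geq n_0$. In view of \eqref{e:series},
$(\norm{x_n-\zS})$ converges $\Pas$ This holds simultaneously on a countable
dense subset of $\ZS$, and hence on $\ZS$ by the triangle inequality.

\ref{t:1ii}: We proceed in three steps, the first of which uses only
Assumption~\ref{as:3}\ref{as:3a}. If the samples are independent, we take
$\ell=1$. Then, in both cases of Assumption~\ref{as:2},
\begin{equation}
\label{e:lag}
\gamma_{n+\ell-1}\leq\gamma_{n+j}\quad(0\leq j<\ell)\qquad\text{and}\qquad
\sum_{n\in\NN}(\gamma_n-\gamma_{n+\ell-1})<+\infty.
\end{equation}

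\emph{Step 1: from sampled functions to their means.} For every measurable
$\phi\colon\KS\times\HS\to[0,+\infty]$, almost surely,
\begin{equation}
\label{e:compare}
\frac1\kappa\int_\KS\phi(\kS,x_n)\,\mu(d\kS)
\leq\sum_{j=0}^{\ell-1}\EE\bigl(\phi(k_{n+j},x_n)\mid\XX_n\bigr)
\leq\kappa\int_\KS\phi(\kS,x_n)\,\mu(d\kS).
\end{equation}
Indeed, for characteristic functions of measurable rectangles this is
Assumption~\ref{as:3}\ref{as:3a} shifted in time. It extends to finite
disjoint unions of rectangles, then to all measurable sets by the monotone
class theorem, and then to $\phi$ by monotone convergence. Set
\[
a_n=\frac{\gamma_{n+\ell-1}}{1+\norm{x_n}^2}
\sum_{j=0}^{\ell-1}w_{k_{n+j}}(x_n)^2.
\]
By Lemma~\ref{l:3}\ref{l:3ii}, $a_n\leq\ell\sup_i\gamma_i$ and
\[
w_{k_{n+j}}(x_n)^2\leq2Yh_{k_{n+j}}(x_{n+j+1})+2\norm{x_{n+j+1}-x_n}^2.
\]
Hence $\sum_na_n<+\infty$ $\Pas$ by \eqref{e:sums} and \eqref{e:lag}. It
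follows from \ref{P2}, \eqref{e:compare}, and Jensen's inequality that
$\sum_n\gamma_{n+\ell-1}w(x_n)^2<+\infty$ $\Pas$ Since $w(x_n)\leq Y$,
\eqref{e:lag} yields
\begin{equation}
\label{e:w}
\sum_{n\in\NN}\gamma_nw(x_n)^2<+\infty\quad\Pas
\end{equation}
Next, set $v_\kS=\mathsf d_{\dom f_\kS}$ and $v=\int_\KS v_\kS\,\mu(d\kS)$.
These functions are convex and $1$-Lipschitzian, $v_\kS\leq\norm{\cdot}$, and
$v_{k_{n+j}}(x_n)\leq\norm{x_{n+j+1}-x_n}$. The same argument, without the
factor $\gamma_{n+\ell-1}$, gives
\begin{equation}
\label{e:v}
\sum_{n\in\NN}v(x_n)^2<+\infty\quad\Pas
\end{equation}
For each integer $i\geq1$, set $S_i=\{n\in\NN\mid w(x_n)\leq1/i\}$. By
\eqref{e:w}, $\sum_{n\notin S_i}\gamma_n<+\infty$, so $S_i$ is $\Pas$
infinite. Let $\DS$ be a countable dense subset of $\dom f$ and let
$\yS\in\DS$. The event $[n\notin S_i]$ is in $\XX_n$, and \eqref{e:compare}
gives $\EE(h_{k_n}(\yS)\mid\XX_n)\leq\kappa((f+g)(\yS)-(f+g)(0))$. Thus, by
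\ref{P2}, almost surely,
\begin{equation}
\label{e:gaps}
(\forall i\geq1)(\forall\yS\in\DS)\quad
\sum_{n\notin S_i}\gamma_nh_{k_n}(\yS)<+\infty.
\end{equation}
For the rest of the proof of \ref{t:1ii}, we fix an outcome at which all the
above almost sure statements hold.

\emph{Step 2: convergence in the directions of $\dom f$.} By \eqref{e:w},
there are subsequences along which $w(x_n)\to0$. Since $w$ is weakly lower
semicontinuous, their weak sequential cluster points lie in $\ZS$. If $x$ and
$x'$ are two such points, then $(\scal{x_n}{x-x'})$ converges by \ref{t:1i},
which forces $x=x'$. So there exists $x\in\ZS$ such that
\begin{equation}
\label{e:opial}
x_n\rightharpoonup x\;\text{ along every subsequence on which }\;w(x_n)\to0.
\end{equation}
Fix $\yS\in\DS$, and set $b_n=\norm{x_n-\yS}^2$ and
$b=\lim_n\norm{x_n-x}^2+\norm{x-\yS}^2$. Then
\begin{equation}
\label{e:b}
b_n-b=-2\scal{x_n-x}{\yS-x}+o(1).
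\end{equation}
Set $\epsilon_i=\varlimsup_{n\in S_i}|b_n-b|$. For each $i$ we can pick
$n_i\in S_i$, with $n_i$ strictly increasing, such that
$|b_{n_i}-b|\geq\epsilon_i-1/i$. Hence \eqref{e:opial} and \eqref{e:b} imply
that $\epsilon_i\to0$.

Now fix $i$. By \eqref{e:step}, \eqref{e:series}, and \eqref{e:gaps}, there is
a sequence $\tau_m\to0$ such that $b_n\leq b_m+\tau_m$ whenever
$n_0\leq m\leq n$ and none of $m,\ldots,n-1$ is in $S_i$. For large
$n\notin S_i$, let $n^-<n<n^+$ be the neighboring elements of $S_i$. Then
\[
b_{n^+}-\tau_n\leq b_n\leq b_{n^-+1}+\tau_{n^-+1}.
\]
Since $n^-\to+\infty$, and since $b_{m+1}-b_m\to0$ by \eqref{e:sums}, we
obtain $\varlimsup_{n\in\NN}|b_n-b|\leq\epsilon_i$. Letting $i\to+\infty$ and
using \eqref{e:b}, we conclude that
\begin{equation}
\label{e:dir}
(\forall\yS\in\DS)\quad\scal{x_n-x}{\yS-x}\to0.
\end{equation}

\emph{Step 3: conclusion.} Let $x'$ be any weak sequential cluster point of
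$(x_n)$. By \eqref{e:v}, $v(x')=0$, that is, $x'\in\overline{\dom}\,f_\kS$ for
$\mu$-almost every $\kS$. Since $x\in\dom f$,
Assumption~\ref{as:3}\ref{as:3b} places $x'-x$ in the closed linear span of
$\dom f-x$. By \eqref{e:dir}, $x'-x$ is orthogonal to that span. Hence $x'=x$
and $x_n\rightharpoonup x$. The limit is measurable because $\HS$ is
separable, and it is integrable because $\norm{x}\leq Y$.

\ref{t:1iii}: We claim that
\begin{equation}
\label{e:liminf}
\varliminf w(x_n)=0\quad\Pas
\end{equation}
For independent samples, this follows from \eqref{e:w}. Suppose therefore that
$(\gamma_n)$ is nonincreasing. For integers $B\geq1$ and $T\geq1$, set
\[
u_n^{B,T}=\sup_{\norm{\xS}\leq B}
\Bigl|w(\xS)-\frac1T\sum_{j=1}^Tw_{k_{n-j}}(\xS)\Bigr|.
\]
This is a bounded stationary ergodic sequence. The ball of radius $B$ is
compact and all the functions involved are $1$-Lipschitzian. Applying the
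ergodic theorem at the points of finite nets, we see that $\EE u_0^{B,T}\to0$
as $T\to+\infty$. On $[Y\leq B]$, Lemma~\ref{l:3}\ref{l:3ii} and the
monotonicity of the step sizes give, for $n\geq T$,
\[
\gamma_nw(x_n)\leq\gamma_nu_n^{B,T}+\frac1T\sum_{j=1}^T
\Bigl(\gamma_{n-j}h_{k_{n-j}}(x_{n-j+1})+\gamma_n\norm{x_n-x_{n-j+1}}\Bigr).
\]
We sum over $T\leq n\leq N$, divide by $\sum_{n\leq N}\gamma_n$, and let
$N\to+\infty$. By \eqref{e:sums} and \ref{P3},
$\varliminf w(x_n)\leq\EE u_0^{B,T}$ $\Pas$ on $[Y\leq B]$. Letting
$T\to+\infty$ and then $B\to+\infty$ proves \eqref{e:liminf}.

Almost surely, the bounded sequence $(x_n)$ thus has a cluster point $x$ with
$w(x)=0$, that is, $x\in\ZS$. Since $(\norm{x_n-x})$ converges, $x_n\to x$. By
\eqref{e:sup} and dominated convergence, $x_n\to x$ in $L^p$. Finally,
$-\nabla g(x)\in\partial f(x)$ and $-\nabla g(\zb)\in\partial f(\zb)$. The
cocoercivity of $\nabla g$ \cite[Corollary~18.17]{Livre1} and the monotonicity
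of $\partial f$ yield
\[
\norm{\nabla g(x)-\nabla g(\zb)}^2
\leq\beta\scal{x-\zb}{\nabla g(x)-\nabla g(\zb)}\leq0.
\]
Hence $\nabla g(x_n)\to\nabla g(x)=\nabla g(\zb)$.

\ref{t:1iv}: This is the case $p=2$ of \eqref{e:sup} and of the proof of
\ref{t:1iii}.
\end{proof}

Two corollaries make the step size condition explicit.

\begin{corollary}
\label{c:1}
Let $\HS$ be Euclidean. Suppose that Assumption~\ref{as:1} holds with
$\xi\in\LL^2$, and that \eqref{e:alpha} holds for some $\alpha\in[0,1[$, as is
the case when $\norm{\xi_0+\cdots+\xi_{n-1}}_2=O(n^\alpha)$. Let
$(\gamma_n)_{n\in\NN}$ be nonincreasing with
\[
\sum_{n\in\NN}\gamma_n=+\infty\quad\text{and}\quad
\sum_{n\in\NN}\gamma_n^{2/(1+\alpha)}<+\infty.
\]
Then the iterates of Algorithm~\ref{algo:1} converge $\Pas$ and in $L^1$ to a
$\ZS$-valued random variable. In particular, this applies to
$\gamma_n=(n+1)^{-a}$ for $(1+\alpha)/2<a\leq1$.
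\end{corollary}
\begin{proof}
Combine Lemma~\ref{l:1}\ref{l:1ii} and Theorem~\ref{t:1}\ref{t:1iii}.
\end{proof}

For instance, one can take $\alpha=1/2$ as soon as
$\sum_n|\EE\scal{\xi_0}{\xi_n}|<+\infty$.

\begin{corollary}
\label{c:2}
Let $\HS$ be Euclidean, let the samples in Algorithm~\ref{algo:1} be
independent, and suppose that Assumption~\ref{as:1} holds.
\begin{enumerate}
\item
\label{c:2i}
If $x_0$ and $\xi$ are in $L^2$, $\sum_n\gamma_n=+\infty$, and
$\sum_n\gamma_n^2<+\infty$, then $(x_n)_{n\in\NN}$ converges $\Pas$ and in
$L^2$ to a $\ZS$-valued random variable.
\item
\label{c:2ii}
Let $\gamma_n=(n+1)^{-a}$ with $1/2<a<1$. If $\EE\norm{\xi}^{1/a}<+\infty$,
then $(x_n)_{n\in\NN}$ converges $\Pas$ and in $L^1$ to a $\ZS$-valued random
variable. When every $f_\kS$ is zero, this moment condition is also necessary
for almost sure convergence.
\end{enumerate}
\end{corollary}
\begin{proof}
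\ref{c:2i}: We have $Q\xi=0$ and $\Lambda(\gamma)\leq\gamma^2\norm{\xi}_2^2$.
Apply Theorem~\ref{t:1}\ref{t:1iii}--\ref{t:1iv} with $\theta=\xi$.

\ref{c:2ii}: Splitting the sum at $n+1=t^{1/a}$ gives a constant $C$ such that
$\sum_n\min\{\gamma_nt,\gamma_n^2t^2\}\leq Ct^{1/a}$ for every $t\geq0$. Hence
Lemma~\ref{l:1}\ref{l:1iii} and Theorem~\ref{t:1}\ref{t:1iii} apply.
Conversely, if every $f_\kS$ is zero, then
$\gamma_n\norm{\xi_n}\leq\norm{\Delta_n}+\beta\gamma_n\norm{x_n-\zb}$, so that
convergence forces $\gamma_n\xi_n\to0$. By the second Borel--Cantelli lemma,
$\sum_n\PP(\norm{\xi}^{1/a}>n+1)<+\infty$.
\end{proof}

\begin{remark}
Let us check that \cite[Theorem~3.5]{Mada26} is recovered. There are three
differences in the formulation.
\begin{itemize}[itemsep=0pt]
\item
The Lipschitz continuity of each $\nabla g_\kS$ is not listed in
\cite[Problem~1.2]{Mada26}. It is used in \cite[(3.8) and (3.14)]{Mada26}, and
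we read it as a hypothesis of that theorem.
\item
There, $k_n$ is only independent of $\sigma(x_0,\ldots,x_n)$. This gives
$(x_n)_{n\in\NN}$ the same law as independent sampling does.
\item
There, the first identity in \eqref{e:fg} is imposed only on $\dom f$. Under
\cite[Assumption~3.2]{Mada26}, its two sides are lower semicontinuous convex
functions whose domains have the same relative interior. They agree on that
set, and hence everywhere.
\end{itemize}
Items (i), (iii), (iv), and (v) of that theorem thus follow from
Theorem~\ref{t:1} and Corollary~\ref{c:2}\ref{c:2i}. Its item (ii) states that
$\varliminf(f+g)(x_n)=\min(f+g)$. With the function $\psi$ of
\cite[Assumption~3.2]{Mada26} and $x=\lim x_n$, the subgradient inequality
gives $0\leq(f+g)(x_n)-(f+g)(x)\leq\sqrt{\psi(\norm{x_n})}\,\norm{x_n-x}$ for
$n\geq1$. So this lower limit is in fact a limit.
\end{remark}

\section{Sharpness of the conditions}
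\label{sec:4}

Both examples of this section use the following chain. Let $(\nu_j)$ be
strictly positive probability weights on a countable set, and let $(\ell_j)$
be strictly positive integers with $\bar\ell=\sum_j\nu_j\ell_j<+\infty$. On
$\KS=\{(j,i)\mid1\leq i\leq\ell_j\}$, move from $(j,i)$ to $(j,i+1)$ if
$i<\ell_j$, and from $(j,\ell_j)$ to $(j',1)$ with probability $\nu_{j'}$.
This Markov chain is irreducible and has the invariant law
$\mu(\{(j,i)\})=\nu_j/\bar\ell$, so its stationary version $(k_n)_{n\in\ZZ}$
is ergodic. We call a passage through $(j,1),\ldots,(j,\ell_j)$ a \emph{block
of type $j$}. The types $J_1,J_2,\ldots$ of the blocks that begin after time
$0$ are independent, have law $(\nu_j)$, and are independent of $k_0$.

The exponent in Corollary~\ref{c:1} cannot be improved. For $\alpha=0$ this is
classical: take $\HS=\RR$, independent symmetric signs $k_n$, $f_\kS=0$, and
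$g_\kS(\xS)=\kS\xS$. Then $x_n=x_0-\sum_{j<n}\gamma_jk_j$ diverges $\Pas$ when
$\sum_n\gamma_n^2=+\infty$. For $\alpha>0$ we use a constraint that rotates in
phase with the noise, so that the oscillations of the noise add up instead of
cancelling.

\begin{theorem}
\label{t:2}
Let $\alpha\in\left]0,1\right[$ and $\HS=\RR^2$. There exist an instance of
Problem~\ref{prob:1} with $\ZS=\{0\}$ and a stationary irreducible Markov
chain $(k_n)_{n\in\ZZ}$ with marginal law $\mu$ such that:
\begin{enumerate}
\item
\label{t:2i}
Assumption~\ref{as:1} holds, $\xi$ is bounded, and
$\norm{\xi_0+\cdots+\xi_{n-1}}_2=O(n^\alpha)$.
\item
\label{t:2ii}
For every $x_0$ and all step sizes with
$\inf_n(n+1)^{(1+\alpha)/2}\gamma_n>0$, the iterates of
Algorithm~\ref{algo:1} are $\Pas$ unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
For $j\geq3$, let $\ell_j=4^j$, let $\nu_j$ be proportional to $j^{-2}4^{-j}$,
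and set
\[
\omega_j=2\pi2^{-j},\qquad\lambda_j=j2^{(\alpha-1)j},\qquad
\uS_{j,i}=\bigl(\cos(i\omega_j),\sin(i\omega_j)\bigr).
\]
Define $f_{(j,i)}=\iota_{\RR\uS_{j,i}}$ and
$g_{(j,i)}=-\lambda_j\scal{\cdot}{\uS_{j,i}}$. The sequence $(\lambda_j)$ is
bounded. A block of type $j$ consists of $2^j$ full turns of length $2^j$, and
the vectors $\uS_{j,i}$ add up to $0$ over each turn. Hence $g=0$,
$f=\iota_{\{0\}}$, and $\ZS=\{0\}$.

\ref{t:2i}: Assumption~\ref{as:1} holds with $\zb=0$ and $s_\kS=0$, and
$\xi_n=-\lambda_j\uS_{j,i}$ when $k_n=(j,i)$. Only the turns that contain the
times $0$ and $n-1$ contribute to $\xi_0+\cdots+\xi_{n-1}$, and a turn of type
$j$ contributes at most $\lambda_j\min\{n,2^j\}$ in norm. At any given time,
the current type is $j$ with probability proportional to $j^{-2}$. Since
$0<\alpha<1$, we get, for some constant $C_0$,
\[
\EE\norm{\xi_0+\cdots+\xi_{n-1}}^2
\leq C_0\sum_{j\geq3}4^{(\alpha-1)j}\min\{n^2,4^j\}=O(n^{2\alpha}).
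\]

\ref{t:2ii}: Consider a block of type $j$ that occupies the times
$N+1,\ldots,N+\ell_j$, where $N\geq0$. By \eqref{e:algo},
$x_{N+i+1}=\rho_i\uS_{j,i}$ for some real numbers $\rho_i$ which satisfy
\[
\rho_i=\rho_{i-1}\cos\omega_j+\gamma_{N+i}\lambda_j\qquad(2\leq i\leq\ell_j).
\]
The numbers $(\cos\omega_j)^{\ell_j}$ are strictly positive and tend to
$e^{-2\pi^2}$, so they have a lower bound $\chi>0$. Solving the recursion, we
obtain
\begin{equation}
\label{e:gain}
2\sup_{n\in\NN}\norm{x_n}\geq|\rho_{\ell_j}|+|\rho_1|
\geq\chi\lambda_j(4^j-1)\min_{n\leq N+\ell_j}\gamma_n.
\end{equation}
By the strong law of large numbers, almost surely the $m$th block ends before
time $2\bar\ell m$ for all large $m$. On the other hand,
$\EE(J_14^{J_1})=+\infty$. By the second Borel--Cantelli lemma, almost surely
$J_m4^{J_m}\geq m$ for infinitely many $m$. For large such $m$, the $m$th
block ends before time $2\bar\ell j4^j$, where $j=J_m$. The right-hand side of
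\eqref{e:gain} is then at least
\[
c\,j2^{(\alpha-1)j}\,4^j\,(j4^j)^{-(1+\alpha)/2}=c\,j^{(1-\alpha)/2},
\]
where $c>0$ does not depend on $m$. Since $J_m\to+\infty$ along these indices,
$\sup_n\norm{x_n}=+\infty$.
\end{proof}

Thus, for $0<\alpha<1$ and $0<a\leq1$, the step sizes $(n+1)^{-a}$ guarantee
convergence for all Euclidean problems with
$\norm{\xi_0+\cdots+\xi_{n-1}}_2=O(n^\alpha)$ exactly when $a>(1+\alpha)/2$.
This is a statement about the class: we do not claim that
$\sum_n\Lambda(\gamma_n)<+\infty$ is necessary for each individual problem.

The second example shows that, in infinite dimension, ergodicity cannot
replace Assumption~\ref{as:3}\ref{as:3a}. Turning a vector by many
projections at a small cost in norm is a familiar device; see, e.g.,
\cite{Hund04}.

\begin{proposition}
\label{p:1}
Let $\HS$ be infinite-dimensional. There exist an instance of
Problem~\ref{prob:1} satisfying Assumptions~\ref{as:1} and
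\ref{as:3}\ref{as:3b} with $\xi=0$, a stationary irreducible Markov chain with
marginal law $\mu$, and a point $x_0$ such that, for all step sizes, the
iterates of Algorithm~\ref{algo:1} fail to converge weakly with strictly
positive probability.
\end{proposition}
\begin{proof}
Let $(\eS_j)_{j\in\NN}$ be orthonormal. For $j\geq1$, let $\ell_j=2^{j+1}$,
let $\nu_j$ be proportional to $2^{-j^2}$, and set $\omega_j=\pi/\ell_j$. For
$1\leq i\leq2^j$, set
\[
\uS_{j,i}=\sin(i\omega_j)\eS_j-\cos(i\omega_j)\eS_0,\qquad
\uS_{j,2^j+i}=\sin(i\omega_j)\eS_0-\cos(i\omega_j)\eS_{j+1}.
\]
Let $f_\kS$ be the indicator function of
$\{\xS\in\HS\mid\scal{\xS}{\uS_\kS}\leq0\}$, and let $g_\kS=0$, $\zb=0$,
$s_\kS=0$, and $x_0=\eS_1$. The two assumptions hold, and each iteration is a
projection.

For $i\leq2^j$, the projector with index $(j,i)$ maps
$\cos((i-1)\omega_j)\eS_j+\sin((i-1)\omega_j)\eS_0$ to
$\cos\omega_j\,(\cos(i\omega_j)\eS_j+\sin(i\omega_j)\eS_0)$. The second half
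of the block acts in the same way on the pair $(\eS_0,\eS_{j+1})$. Set
$\chi_j=(\cos\omega_j)^{2^j}$ and let $\rho>0$. A block of type $j$ therefore
takes $\rho\eS_j$ first to $\chi_j\rho\eS_0$ and then to
$\chi_j^2\rho\eS_{j+1}$. It leaves $\rho\eS_l$ fixed if $l>j$, since
$\scal{\eS_l}{\uS_{j,i}}\leq0$ for every $i$. Moreover,
$\chi=\prod_j\chi_j^2>0$ because $\sum_j2^j\omega_j^2<+\infty$.

In $(J_m)_{m\geq1}$ every value occurs $\Pas$, and $j+1$ occurs before $j$
with probability $\nu_{j+1}/(\nu_j+\nu_{j+1})\leq2^{-2j-1}$. These bounds add
up to less than $1$. So, with strictly positive probability, $k_0=(1,1)$ and
the types first appear in increasing order. On this event, both $0$ and
$\chi\eS_0$ are weak sequential cluster points of $(x_n)$.
\end{proof}

\section{Application to convex feasibility problems on networks}
\label{sec:5}

In \cite[Section~5]{Mada26}, a mean squared distance to independently sampled
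sets is minimized over one fixed constraint set in a Euclidean space. Here the
hard constraints are distributed as well, and the iterate travels between the
nodes of a network along a Markov chain.

\begin{problem}
\label{prob:2}
Let $(k_n)_{n\in\NN}$ be an irreducible Markov chain on a finite set $\KS$,
with arbitrary initial law and with invariant law $(\mu_\kS)_{\kS\in\KS}$.
Node $\kS$ holds two nonempty closed convex subsets $\CS_\kS$ and $\DS_\kS$ of
$\HS$. The goal is to
\[
\underset{\xS\in\bigcap_{\kS\in\KS}\CS_\kS}{\text{minimize}}\;\;
\frac12\sum_{\kS\in\KS}\mu_\kS\,\mathsf d_{\DS_\kS}^2(\xS).
\]
We assume that there is a Kuhn--Tucker point, that is, a point
$\zb\in\bigcap_\kS\CS_\kS$ with vectors $s_\kS\in\mathsf N_{\CS_\kS}(\zb)$
such that $\sum_\kS\mu_\kS(s_\kS+\zb-\proj_{\DS_\kS}\zb)=0$.
\end{problem}

The sets need not be bounded or linearly regular, and the chain may be
periodic.

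\begin{proposition}
\label{p:2}
Given Problem~\ref{prob:2}, let $x_0\in L^2$ be independent of the chain, and
let $(\gamma_n)_{n\in\NN}$ be strictly positive and nonincreasing, with
$\sum_n\gamma_n=+\infty$ and $\sum_n\gamma_n^2<+\infty$. Iterate
\[
(\forall n\in\NN)\quad x_{n+1}=\proj_{\CS_{k_n}}
\bigl((1-\gamma_n)x_n+\gamma_n\proj_{\DS_{k_n}}x_n\bigr).
\]
Then $(x_n)_{n\in\NN}$ converges weakly $\Pas$ to a random solution to
Problem~\ref{prob:2}. If $\HS$ is Euclidean, it also converges in $L^2$.
\end{proposition}
\begin{proof}
The law of the chain has a bounded density with respect to that of its
stationary version, so we may assume that it is stationary and indexed by
$\ZZ$. Set $f_\kS=\iota_{\CS_\kS}$ and $g_\kS=\mathsf d_{\DS_\kS}^2/2$. Then
$\nabla g_\kS=\mathrm{Id}-\proj_{\DS_\kS}$ is $1$-Lipschitzian, the iteration
is \eqref{e:algo}, and the Kuhn--Tucker condition is Assumption~\ref{as:1}.
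Assumption~\ref{as:3} holds by the comments that follow it. Let $P$ be the
transition matrix. By irreducibility, the kernel of $I-P$ consists of the
constants, so its range consists of all $\mu$-centered functions. Applying
this coordinatewise in the span of the values of $\xi$, we find a function
$\theta$ of $k_0$ such that $\xi=\theta-Q\theta$. Hence
$\Lambda(\gamma)\leq\gamma^2\norm{\theta}_2^2$ and Assumption~\ref{as:2}
holds. It remains to invoke Theorem~\ref{t:1}\ref{t:1ii}--\ref{t:1iv}.
\end{proof}

\end{document}
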